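\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ball}{\overline{B}}

\title{Maximizing the distance to a point that is not ``far enough'':\\ a sharp threshold for intersections of hyper-disks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the distance to a point over an intersection of balls of radius at most $R$ in $\R^n$, when the point is at distance at least $\theta R$ from the intersection. The problem is known to be tractable for $\theta>1$. We determine its complexity for $0<\theta<1$, measuring the error against the range of the objective. One convex minimization achieves the error $\epsilon_\theta=(1-\theta)/(1+\theta)$, and every smaller constant is NP-hard, even for equal radii. If the intersection is accessed through projections, then reaching an error $\epsilon<\epsilon_\theta$ costs $(\epsilon_\theta/\epsilon)^{(n-1)/2}$ projections, up to polynomial factors. We prove both the upper and the lower bound.
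\end{abstract}

\section{Introduction}

This paper is about the point of an intersection of hyper-disks (closed Euclidean balls) that lies farthest from a given point $c$. Costandin, Gavrea and Costandin \cite{CGC} consider balls of a common radius $R$ and assume that the distance from $c$ to the intersection exceeds $R$. Their main theorem is that a convex minimization then decides whether the intersection lies inside a prescribed ball around $c$. We give an inclusion test for every $c$ outside the intersection, and we show that its cost is optimal up to polynomial factors.

The test leads to a sharp threshold. Let the distance from $c$ to the intersection be at least $\theta R$, and let the allowed error be $\epsilon$ times the range of the objective. Put
\begin{equation}\label{eq:Q}
\epsilon_\theta=\frac{\max\{1-\theta,0\}}{1+\theta},\qquad
Q=\max\Bigl\{1,\frac{\epsilon_\theta}{\epsilon}\Bigr\}^{(n-1)/2}.
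\end{equation}
Up to polynomial factors, $Q$ projections onto the intersection are sufficient and necessary (Theorem \ref{T:oracle}). For a list of balls and $\theta<1$, the error $\epsilon_\theta$ is attainable in polynomial time and every smaller constant is NP-hard (Theorem \ref{T:NP}). The setting of \cite{CGC} is the one in which $\epsilon_\theta=0$. At $\theta=1/2$, for example, the error $1/3$ has polynomial cost, while the error $1/12$ costs about $2^{n}$.

Several extensions of the exactly solvable case are known. Beck \cite{Beck} treated at most $n$ balls. Xia, Yang and Wang \cite[Theorem 5]{XYW} proved that a convex relaxation is exact whenever $c$ is not interior to the convex hull of the centers; see also \cite{CosII,CC}. They also give polynomial algorithms when $n$, or the number of balls minus $n$, is fixed. For strongly convex sets, Balashov and Ivanov \cite{BI} study the uniqueness of the farthest point from a distant $c$. Balashov, Polyak and Tremba \cite{BPT} prove linear convergence of the conditional gradient method when the level sets of the objective are flatter than the feasible set, which here again means $\theta>1$.

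The general problem is NP-hard \cite{XYW}. The closest approximation result we know is \cite[Theorem 8]{XYW}. Starting from an interior point $z$, it recovers the fraction $((1-\gamma)/(\sqrt2+\gamma))^2$ of the possible increase in squared distance, where $\gamma$ is the largest ratio between the distance from $z$ to a center and the corresponding radius. This fraction is at most $1/2$, and it tends to zero as the intersection becomes thin. Our guarantee depends on $\theta$ alone and allows $c$ to be interior to the convex hull of the centers.

We use several older ideas. The convex program of Section \ref{sec:one} is the relaxation of \cite{XYW}, and its objective also appears in \cite{CosII}. Covering a sphere by caps, and hiding a random point in a lower bound, are the methods used for general convex bodies in \cite{BGK}. The exponent $(n-1)/2$ is familiar from polytope approximation \cite{Dudley}. Our hardness proof starts from the inapproximability of norm maximization over polytopes \cite{Brieden}. The new results are the threshold $\epsilon_\theta$ and the exact base $\epsilon_\theta/\epsilon$ of the exponential.

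Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\ball(p,\rho)$ is the closed ball with center $p$ and radius $\rho$, and $t^+=\max\{t,0\}$. We translate so that $c=0$.

\subsection{Domains of interest}

Let $\C\subset\R^n$ be the intersection of a nonempty family, finite or infinite, of closed balls of radius at most $R$. Such a set is called \emph{$R$-strongly convex}. We assume that $\C$ has more than one point and that $0\notin\C$, and we set
\[
d=\min_{x\in\C}\|x\|,\qquad V=\max_{x\in\C}\|x\|.
\]
Then $d>0$ and $0<V-d\le 2R$. A point $y\in\C$ is an \emph{$\epsilon$-solution} if
\begin{equation}\label{eq:eps}
V-\|y\|\le\epsilon\,(V-d).
\end{equation}
Measuring the error against the range is standard in non-convex programming \cite{Vavasis,BR}. Condition \eqref{eq:eps} implies $\|y\|\ge(1-\epsilon)V$, and it remains meaningful when $\C$ is small compared with $d$. Our lower bounds for $\epsilon$-solutions refer to \eqref{eq:eps}, not to the ratio $\|y\|/V$.

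We use two input models. In the \emph{explicit model}, $\C$ is given by finitely many balls with rational centers and radii, $R$ is the largest radius, and we count bit operations. In the \emph{oracle model}, we know $R$ and can request the projection $\Pi_\C(y)$ of any $y\in\R^n$. There we count projections and elementary operations on real numbers, and we allow random sampling.

\section{Main results}

We first bound the error of a single convex minimization. We then construct the inclusion test and prove that it is optimal. The last subsection derives the complexity of the maximization problem in both models.

\subsection{One convex minimization}\label{sec:one}

Let $\C=\bigcap_{k=1}^m\ball(c^k,R_k)$ with $R_k\le R$, and define
\[
f_k(x)=\|x-c^k\|^2-R_k^2,\qquad G(x)=\max_k f_k(x)-\|x\|^2 .
\]
The function $G$ is a maximum of affine functions, so it is convex. If $-G(x)$ overestimates $\|x\|^2$, then $\C$ contains a ball around $x$. The far side of this ball improves the solution, and its near side shows that the range $V-d$ is large.

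\begin{lemma}\label{L:depth}
Let $0<\rho\le R$, $\sigma\ge0$ and $\|x-p\|^2+\sigma^2\le\rho^2$. Put $w=R-\sqrt{R^2-\sigma^2}$, so that $\sigma^2=2Rw-w^2$ and $w\ge\sigma^2/(2R)$. Then $\ball(x,w)\subseteq\ball(p,\rho)$.
\end{lemma}
\begin{proof}
We have
\[
\rho-\|x-p\|\ge\rho-\sqrt{\rho^2-\sigma^2}=\frac{\sigma^2}{\rho+\sqrt{\rho^2-\sigma^2}}\ge\frac{\sigma^2}{R+\sqrt{R^2-\sigma^2}}=w. \qedhere
\]
\end{proof}

\begin{theorem}\label{T:one}
Let $\delta\ge0$ and let $x\in\C$ satisfy $G(x)\le\min_\C G+\delta$. Let $y$ be the last point of $\C$ on the ray from $0$ through $x$. Then
\[
V-\|y\|\le\frac{(R-V)^+}{R+d}\,(V-d)+\frac{\delta}{R}.
\]
In particular, if $\delta=0$ and $d\ge\theta R$, then $y$ is an $\epsilon_\theta$-solution.
\end{theorem}
\begin{proof}
Put $\sigma^2=-\max_kf_k(x)\ge0$ and take $w$ from Lemma \ref{L:depth}, so that $\ball(x,w)\subseteq\C$. Let $\ell=\|x\|+w$. Then $\ell\le\|y\|$. The ball $\ball(x,w)$ misses the origin, so its smallest norm is $\|x\|-w\ge d$. Hence $2w\le\ell-d$.

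At a farthest point $G$ is at most $-V^2$. Therefore
\[
V^2-\delta\le -G(x)=(\ell-w)^2+2Rw-w^2=\ell^2+2w(R-\ell).
\]
If $\ell\ge R$, this gives $V-\ell\le\delta/(V+\ell)\le\delta/R$. If $\ell<R$, it gives
\[
V^2-\delta\le\ell^2+(\ell-d)(R-\ell)=d^2+(\ell-d)(R+d),
\]
and so
\[
V-\ell\le V-d-\frac{V^2-d^2-\delta}{R+d}=\frac{R-V}{R+d}\,(V-d)+\frac{\delta}{R+d}.
\]
The last assertion follows from $V\ge d\ge\theta R$.
\end{proof}

\begin{remark}
For $\delta=0$ and $V\ge R$, the point $y$ is a farthest point, which decides the inclusion problem of \cite{CGC} for all radii at once. Exactness for $V>R$ already follows from \cite{XYW}, since $0$ is then outside the convex hull of the centers. The new part of Theorem \ref{T:one} is the bound for $V<R$.
\end{remark}

\subsection{Test for the inclusion at an arbitrary distance}\label{sec:test}

Now let $\C$ be any $R$-strongly convex set as in Section 1.1, in the oracle model. We recall the supporting principle \cite{Vial}, with a proof.

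\begin{lemma}\label{L:support}
Let $y\notin\C$, $z=\Pi_\C(y)$ and $\nu=(y-z)/\|y-z\|$. Then $\ball(z-R\nu,R)$ contains $\C$ and does not contain $y$.
\end{lemma}
\begin{proof}
For $x\in\C$, $0<t<1$, $x_t=(1-t)z+tx$ and any $p$,
\begin{equation}\label{eq:chord}
\|x_t-p\|^2=(1-t)\|z-p\|^2+t\|x-p\|^2-t(1-t)\|x-z\|^2 .
\end{equation}
Applying Lemma \ref{L:depth} to each ball defining $\C$, we get $x_t+t(1-t)\|x-z\|^2\nu/(2R)\in\C$. Since $\nu$ is an outer normal at $z$, it follows that $\nu^T(x-z)+(1-t)\|x-z\|^2/(2R)\le0$. Letting $t\to0$ gives $\|x-z+R\nu\|^2\le R^2$. Finally, $\|y-z+R\nu\|=\|y-z\|+R>R$.
\end{proof}

Let $x^0=\Pi_\C(0)$ and $u^0=x^0/d$. By Lemma \ref{L:support},
\[
\C\subseteq\B_0:=\ball\bigl((d+R)u^0,R\bigr).
\]
Fix two radii $L$ and $r$ with $d<L<r<d+2R$. The test should find a point of $\C$ of norm at least $L$ whenever $\C$ reaches beyond $\ball(0,r)$. Define
\[
h_0=d+\frac{r^2-d^2}{2(R+d)},\qquad
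h_1=\begin{cases}L-\dfrac{r^2-L^2}{2(R-L)},&L<R,\\[2mm] -\infty,&L\ge R,\end{cases}
\qquad h=\max\{h_0,h_1\}.
\]
These numbers describe caps of the sphere of radius $r$. For $\|v\|=r$ and a unit vector $u$, expanding the squares gives
\begin{align}
v\in\B_0&\iff v^Tu^0\ge h_0,\label{eq:cap0}\\
v\in\ball(-(R-L)u,R)&\iff v^Tu\le h_1\qquad(L<R).\label{eq:cap1}
\end{align}
The heights of the two caps are
\begin{equation}\label{eq:heights}
r-h_0=\frac{(r-d)(2R+d-r)}{2(R+d)},\qquad r-h_1=\frac{(r-L)(2R+r-L)}{2(R-L)}\quad(L<R).
\end{equation}
Thus $0<h_0\le h<r$. The cost of the test will be governed by
\begin{equation}\label{eq:N}
N=\left(\frac{r^2-h_0^2}{r^2-h^2}\right)^{(n-1)/2}\ge1 .
\end{equation}

We need two more lemmas. The first turns a ball that excludes a point into a linear cut. For $p\in\R^n$ let
\[
H(p)=\{x\in\R^n : r^2-2p^Tx+\|p\|^2\le R^2\}.
\]

\begin{lemma}\label{L:radial}
If $x\in H(p)$ and $h\le\|x\|\le r$, then $y=\max\{1,L/\|x\|\}\,x$ belongs to $\ball(p,R)$.
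\end{lemma}
\begin{proof}
Let $s=\|x\|$ and $\sigma=\sqrt{r^2-s^2}$. The hypothesis $x\in H(p)$ reads $\|x-p\|^2\le R^2-\sigma^2$. This settles the case $s\ge L$, where $y=x$.

Suppose $t=L-s>0$. Then $r^2-L^2\ge2(R-L)t$; this is trivial for $L\ge R$, and follows from $s\ge h_1$ for $L<R$. Hence
\[
\sigma^2\ge L^2-s^2+2(R-L)t=2Rt-t^2 .
\]
Also $t\le r-s\le\sigma\le R$. So $\|x-p\|\le R-t$, and $\|y-x\|=t$ finishes the proof.
\end{proof}

The second lemma samples small caps so as to cover a large one, in the spirit of Rogers \cite{Rogers}. It matters that only a polynomial factor is lost.

\begin{lemma}\label{L:sample}
With $O(n)$ operations one can sample a unit vector $u$ such that, for every $v\in\B_0$ with $\|v\|=r$,
\[
\Pr[u^Tv\ge h]\ge\frac1{9n^2N}.
\]
\end{lemma}
\begin{proof}
Scale so that $r=1$. Put $a=\sqrt{1-h_0^2}$, $b=\sqrt{1-h^2}$, $b'=(1-1/n)b$ and $\phi=\arcsin a<\pi/2$. Then $N=(a/b)^{n-1}$. Independently, draw $t$ uniformly from $[0,\phi]$ and $\omega$ uniformly from the unit vectors orthogonal to $u^0$. Set
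\[
z=(\cos t)\,u^0+\sqrt{(\sin^2t-b'^2)^+}\;\omega,\qquad u=z/\|z\| .
\]
By \eqref{eq:cap0}, $v=(\cos t_0)u^0+(\sin t_0)\nu$ for some $t_0\in[0,\phi]$ and some unit vector $\nu\perp u^0$. Let $v_t=(\cos t)u^0+(\sin t)\nu$. With probability at least $b/(n\phi)\ge2b/(\pi na)$ we have $|t-t_0|\le b/n$, and then $\|v_t-v\|\le b/n$.

Fix $t$. If $\sin t\le b'$, then $\|z-v_t\|\le b'$. Otherwise put $\beta=b'/\sin t\ge b'/a$. Expanding the square shows that $\|z-v_t\|\le b'$ exactly when $\omega^T\nu\ge\sqrt{1-\beta^2}$. For $n=2$ this has probability $1/2$. For $n\ge3$ it describes a cap of $S^{n-2}$, whose area is at least the volume of its base. If $\Omega_j$ is the volume of the unit ball of $\R^j$, then $\Omega_{n-1}\le2\Omega_{n-2}$, so the probability is at least
\[
\frac{\beta^{n-2}\Omega_{n-2}}{(n-1)\Omega_{n-1}}\ge\frac{\beta^{n-2}}{2n}\ge\frac1{2en}\Bigl(\frac ba\Bigr)^{n-2}.
\]
The last quantity is a lower bound in the other cases too. Hence $\|z-v\|\le b$ with probability at least $1/(\pi en^2N)\ge1/(9n^2N)$. On this event $2z^Tv\ge\|z\|^2+h^2\ge2h\|z\|$, so $u^Tv\ge h$.
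\end{proof}

We come to our main result, the inclusion test together with its lower bound.

\begin{theorem}\label{T:test}
Let $0<d<L<r<d+2R$ and let $N$ be given by \eqref{eq:N}.
\begin{enumerate}
\item[(a)] Let $0<\kappa\le\min\{r-L,\,d+2R-r\}$. There is a randomized test that uses
\[
O\Bigl(n^4N\log\frac{2(R+r)}{\kappa}\Bigr)
\]
steps, each with at most one projection and $O(n^2)$ operations. It either returns a point $y\in\C$ with $\|y\|\ge L$, or fails. If $V\ge r+\kappa$, it fails with probability at most $1/2$.
\item[(b)] Consider any randomized algorithm that knows $R,L,r,x^0$ and makes at most $q$ projections. There is an $R$-strongly convex set $\C$, with nearest point $x^0$ and $V\ge r$, on which it returns a point of $\C\setminus\ball(0,L)$ with probability at most $(q+1)/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For a unit vector $u$ let $\K=\{x:\|x\|\le r,\ u^Tx\ge h\}$. We run the central-cut ellipsoid method, starting from $\ball(0,r)$, for
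\[
M=\Bigl\lceil8n(n+1)\ln\frac{2(R+r)}\kappa\Bigr\rceil+1
\]
steps. At the current center $x$ we proceed as follows.
\begin{enumerate}
\item If $x\notin\K$, cut with a hyperplane separating $x$ from $\K$.
\item If $x\in\K$, project $y=\max\{1,L/\|x\|\}x$. If $y\in\C$, return $y$.
\item Otherwise Lemma \ref{L:support} gives a ball $\ball(p,R)\supseteq\C$ that excludes $y$. By Lemma \ref{L:radial}, $x\notin H(p)$. Keep the half-space $\{z:p^Tz\ge p^Tx\}$, which contains $H(p)$. If $p=0$, then $H(p)$ is empty and we abandon the run.
\end{enumerate}
The test makes this run for $\lceil9n^2N\rceil$ independent vectors $u$ from Lemma \ref{L:sample}. It fails if no run returns a point. The bound on the cost is immediate.

Suppose $V\ge r+\kappa$, and let $x^1$ be a farthest point. The segment $[x^0,x^1]$ contains a point $v$ of norm $r$, at distance at least $\kappa$ from both ends. By the identity \eqref{eq:chord}, every ball $\ball(p,R)\supseteq\C$ satisfies
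\[
\|v-p\|^2\le R^2-\kappa^2,\qquad\text{and hence}\qquad\|p\|\le R+r .
\]
Since $v\in\B_0$, with probability at least $1-1/e$ some sampled $u$ has $v\in\K$. We show that the run for this $u$ returns a point.

Let $\lambda=\kappa^2/(4r(R+r))<1$ and $\K'=v+\lambda(\K-v)\subseteq\K$. For $z\in\K'$ and $p$ as above,
\[
r^2-2p^Tz+\|p\|^2=\|v-p\|^2-2p^T(z-v)\le R^2-\kappa^2+4r(R+r)\lambda=R^2 .
\]
So $\K'\subseteq H(p)$. The run is therefore not abandoned, and every ellipsoid contains $\K'$.

The set $\K$ contains a ball of diameter $r-h$, and $r-h\ge\kappa^2/(2(R+r))$ by \eqref{eq:heights}. Thus $\K'$ contains a ball of radius
\[
\frac{\lambda(r-h)}2\ge r\Bigl(\frac{\kappa}{2(R+r)}\Bigr)^4 .
\]
Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ \cite{GLS}. After $M$ cuts the ellipsoid would have smaller volume than this ball, which is impossible.

(b) We may assume $N>1$, so that $h=h_1>h_0$ and $L<R$. Let $\C_0=\B_0\cap\ball(0,L)$. Choose $v$ uniformly from the cap $\{v\in\B_0:\|v\|=r\}$, and let $\C_v$ be the intersection of all balls of radius $R$ that contain $\C_0\cup\{v\}$. Then $\C_0\subseteq\C_v\subseteq\B_0$. So $\C_v$ has nearest point $x^0$, and it contains the point $v$ of norm $r$. We claim that, for each fixed $y$,
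\begin{equation}\label{eq:hit}
\Pr\bigl[\Pi_{\C_v}(y)\ne\Pi_{\C_0}(y)\bigr]\le1/N .
\end{equation}

Let $z=\Pi_{\C_0}(y)$. If $\|z\|<L$, then $z$ is the projection of $y$ onto $\B_0$, and hence onto every $\C_v$. Suppose $\|z\|=L$, and put $u=z/L$ and $\B'=\ball(-(R-L)u,R)$. The ball $\B'$ contains $\ball(0,L)$, and the two have the same outer normal at their common boundary point $z$. Since $\C_0$ has interior points, the Karush--Kuhn--Tucker conditions for the projection onto $\C_0$ hold at $z$. They coincide with those for the projection onto $\B_0\cap\B'$, so $z=\Pi_{\B_0\cap\B'}(y)$. If $u^Tv\le h$, then \eqref{eq:cap1} gives $\C_0\subseteq\C_v\subseteq\B_0\cap\B'$, and therefore $\Pi_{\C_v}(y)=z$.

It remains to bound the probability that $u^Tv>h$. On the sphere of radius $r$, a cap smaller than a hemisphere with base radius $b$ has area
\[
b^{n-1}\int_{\xi\in\R^{n-1},\,\|\xi\|\le1}\bigl(1-b^2\|\xi\|^2/r^2\bigr)^{-1/2}\,d\xi,
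\]
and the integral increases with $b$. Comparing the base radii $\sqrt{r^2-h^2}$ and $\sqrt{r^2-h_0^2}$ proves \eqref{eq:hit}.

Now fix the random choices of the algorithm and run it on $\C_0$. Consider its queries and its output, at most $q+1$ points in all. By \eqref{eq:hit}, with probability at least $1-(q+1)/N$ the maps $\Pi_{\C_v}$ and $\Pi_{\C_0}$ agree at all of them. In that case the run on $\C_v$ is identical, and its output belongs to $\C_v$ only if it belongs to $\C_0\subseteq\ball(0,L)$. Averaging over the random choices and then fixing a suitable $v$ completes the proof.
\end{proof}

\begin{remark}
From the definitions, $N=1$ exactly when
\[
r^2-L^2\ge(L-d)(R-L).
\]
In that case the single run with $u=u^0$ suffices, so the test is deterministic and has polynomial cost. The inequality always holds for $L\ge R$, and in particular under the hypothesis $d>R$ of \cite{CGC}. For fixed radii that violate it, the cost of every test is exponential in $n$.
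\end{remark}

\subsection{Complexity analysis}

We begin with the oracle model. Recall $\epsilon_\theta$ and $Q$ from \eqref{eq:Q}, and let
\[
\Lambda=\log\frac{2n(R+d)}{\epsilon\,(V-d)} .
\]

\begin{theorem}\label{T:oracle}
Let $\theta>0$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] There is a randomized algorithm which, whenever $d\ge\theta R$, with probability at least $3/4$ returns an $\epsilon$-solution after $O(n^4\Lambda^3Q)$ projections and $O(n^6\Lambda^3Q)$ operations.
\item[(b)] Let $\theta<1$. Suppose that, on every instance with $d=\theta R$ and $V-d\ge\theta(1-\theta)R/(2n)$, a randomized algorithm returns an $\epsilon$-solution within $q$ projections with probability at least $3/4$. Then $q\ge\frac38Q-1$.
\end{enumerate}
\end{theorem}

On the instances in (b) we have $\Lambda=O\bigl(\log\frac{n}{\epsilon\theta(1-\theta)}\bigr)$, so the bounds match up to a polynomial in $n$ and this logarithm.

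\begin{proof}
Both parts use the following consequence of \eqref{eq:heights}, valid for $L<R$:
\begin{equation}\label{eq:ratio}
\frac{r-h_0}{r-h_1}=\frac{r-d}{r-L}\cdot\frac{R-L}{R+d}\cdot\frac{2R-(r-d)}{2R+(r-L)} .
\end{equation}

(a) Put $\epsilon'=(1-1/n)\epsilon$ and $\zeta=\epsilon/(2n)$. To test a \emph{level} $g>0$, apply Theorem \ref{T:test}(a) with
\[
r=d+g,\qquad L=d+(1-\epsilon')g,\qquad\kappa=\zeta g .
\]
These parameters are admissible if $(1+\zeta)g\le2R$. Otherwise we declare failure without running the test. If $N>1$, then $L<R$ and $h=h_1$, and \eqref{eq:ratio} gives
\[
N\le\Bigl(\frac{r-h_0}{r-h_1}\Bigr)^{(n-1)/2}\le\Bigl(\frac{\epsilon_\theta}{\epsilon'}\Bigr)^{(n-1)/2}\le\sqrt e\,Q .
\]
So $N\le\sqrt e\,Q$ at every level.

At the $j$th level examined we repeat the test $j+2$ times, and the level fails if all repetitions fail. With probability at least $1-\sum_{j\ge1}2^{-j-2}=3/4$, every failed level satisfies $V-d<(1+\zeta)g$. Assume that this happens.

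Examine $g=2R,R,R/2,\dots$ until a level succeeds. The level $2R$ fails, and the first successful level exceeds $(V-d)/4$. Then bisect between it and the preceding level, until there are a successful level $g_-$ and a failed level $g_+\le(1+\zeta)g_-$. The point $y$ found at level $g_-$ satisfies
\[
\|y\|-d\ge(1-\epsilon')g_-\ge\frac{1-\epsilon'}{(1+\zeta)^2}(V-d)\ge(1-\epsilon'-2\zeta)(V-d)=(1-\epsilon)(V-d).
\]
We examine $O(\Lambda)$ levels with $O(\Lambda)$ repetitions each, and $\log(2(R+r)/\kappa)=O(\Lambda)$ at all of them. This gives the stated cost.

(b) We may assume $\epsilon<\epsilon_\theta$ and $R=1$. Let $g=\theta(1-\theta)/(2n)$, $r=\theta+g<1$ and $\theta<L<r-\epsilon g$. If $V\ge r$, every $\epsilon$-solution has norm at least $r-\epsilon g>L$. Theorem \ref{T:test}(b) therefore gives
\[
q+1\ge\frac34N\ge\frac34\Bigl(\frac{r-h_0}{r-h_1}\cdot\frac{r+h_0}{2r}\Bigr)^{(n-1)/2}.
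\]
Let $L$ increase to $r-\epsilon g$. By \eqref{eq:ratio} and $h_0\ge\theta$, the limit of the bracket is at least
\[
\frac1\epsilon\cdot\frac{1-\theta-g}{1+\theta}\cdot\frac{2-g}{2+g}\Bigl(1-\frac g{2\theta}\Bigr)
\ge\frac{\epsilon_\theta}\epsilon\Bigl(1-\frac1{2n}\Bigr)\Bigl(1-\frac1{8n}\Bigr)\Bigl(1-\frac1{4n}\Bigr)
\ge\frac{\epsilon_\theta}\epsilon\Bigl(1-\frac1n\Bigr).
\]
Since $(1-1/n)^{(n-1)/2}\ge e^{-1/2}>1/2$, we obtain $q+1\ge\frac38Q$.
\end{proof}

An algorithm that reads the list of balls is not subject to an oracle lower bound. We show that it meets the same threshold. The next lemma is a gap form of Brieden's theorem on norm maximization \cite{Brieden}. To get the normalization we need, we include a proof, which follows the two-prover approach of \cite{BR,Brieden}.

\begin{lemma}\label{L:polytope}
Fix a rational $\eta\in(0,1)$. Given a polytope $P=\{y:a_i^Ty\le1\text{ for all }i\}$ with rational vectors $a_i$, it is NP-hard to distinguish the case in which $P$ contains a unit vector from the case $P\subseteq\ball(0,\eta)$.
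\end{lemma}
\begin{proof}
We use the hardness of Label Cover \cite{ALMSS,Raz}. An instance consists of a bipartite graph $(U,W,E)$ in which all vertices of $U$ have the same positive degree, and a map $\pi_{\alpha\beta}:\{1,\dots,k\}\to\{1,\dots,k\}$ for each edge $\alpha\beta$, where $\alpha\in U$ and $\beta\in W$. A labeling of the vertices satisfies this edge if $\pi_{\alpha\beta}$ sends the label of $\alpha$ to the label of $\beta$. For every $s>0$ there is a $k$ for which it is NP-hard to distinguish the following cases: some labeling satisfies all edges; no labeling satisfies more than a fraction $s$ of them. We take $s=(\eta/12)^2$.

Let $P'$ be the polytope of all $(\xi,\chi)\ge0$ such that, for all vertices, edges and labels,
\[
\sum_i\xi_\alpha(i)\le1,\qquad\sum_j\chi_\beta(j)\le1,\qquad\sum_{i:\,\pi_{\alpha\beta}(i)=j}\xi_\alpha(i)\le\chi_\beta(j).
\]
The point with constant entries $\xi^0=1/(4k^2)$ and $\chi^0=1/(2k)$ satisfies every inequality strictly. Let $P$ be the image of $P'$ under
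\[
(\xi,\chi)\mapsto\Bigl(\frac{3(\xi-\xi^0)}{\lceil\sqrt{|U|}\rceil},\ \frac{\eta(\chi-\chi^0)}{4|W|}\Bigr).
\]
The origin satisfies the inequalities of $P$ strictly, so they can be scaled to the required form.

A labeling that satisfies all edges gives a $0/1$ point of $P'$ with $\|\xi-\xi^0\|\ge\frac34\sqrt{|U|}$. Its image has norm at least $9/8$, so $P$ contains a unit vector by convexity.

In the other case, take any $(\xi,\chi)\in P'$. Draw the labels independently with the probabilities $\xi_\alpha$ and $\chi_\beta$, assigning any remaining mass arbitrarily. The edge $\alpha\beta$ is satisfied with probability at least
\[
\sum_i\xi_\alpha(i)\chi_\beta(\pi_{\alpha\beta}(i))\ge\|\xi_\alpha\|^2 .
\]
Averaging over the edges gives $\|\xi\|^2\le s|U|$. Also $\|\chi\|^2\le|W|$. Both bounds hold for $(\xi^0,\chi^0)$ as well, so every point of $P$ has norm at most $6\sqrt s+\eta/2=\eta$.
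\end{proof}

\begin{theorem}\label{T:NP}
Fix a rational $\theta\in(0,1)$, and consider explicit instances with $d\ge\theta R$.
\begin{enumerate}
\item[(a)] An $\epsilon_\theta$-solution can be computed in deterministic polynomial time.
\item[(b)] For every fixed $\epsilon$ with $0\le\epsilon<\epsilon_\theta$, computing an $\epsilon$-solution is NP-hard, even when all radii equal $1$ and $d=\theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The number $\sigma_0^2=\max_x\min_k(-f_k(x))$ is the maximum of $t-\|x\|^2$ subject to $t\le R_k^2-\|c^k\|^2+2x^Tc^k$ for all $k$. This convex quadratic program can be solved exactly in polynomial time \cite{KTK}. Its value is positive, because the midpoint of two distinct points of $\C$ is interior to every ball. By Lemma \ref{L:depth} we obtain a ball of radius $w_0=\sigma_0^2/(2R)$ inside $\C$, with rational data of polynomial size. In particular $V-d\ge2w_0$. With $\mu=\min\{\epsilon_\theta,w_0/R\}$,
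\[
\frac{(R-V)^+}{R+d}\le\frac{((1-\theta)R-2w_0)^+}{(1+\theta)R}\le\epsilon_\theta-\mu .
\]
Since inner and outer balls for $\C$ are known, the ellipsoid method \cite{GLS} finds in polynomial time a rational $x\in\C$ with $G(x)\le\min_\C G+\mu w_0R$. Bisection on the ray through $x$ gives a rational $y'\in\C$ within $\mu w_0$ of the last point of $\C$ on that ray. By Theorem \ref{T:one},
\[
V-\|y'\|\le(\epsilon_\theta-\mu)(V-d)+2\mu w_0\le\epsilon_\theta(V-d).
\]

(b) We place a small copy of a polytope in the middle plane of a thin lens. As in the reductions of \cite{CosII}, its facets are replaced by congruent balls.

The condition $\epsilon<\epsilon_\theta$ means $(1-\epsilon)(1+\theta)>2\theta$. So there are rational constants $\eta,\bar w\in(0,1)$ such that
\begin{equation}\label{eq:choice}
(1-\epsilon)(1+\theta)\Bigl(1-\frac w{\theta^2}\Bigr)>2\theta+2w+4\eta^2\qquad\text{for }0<w\le\bar w .
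\end{equation}
Let $P\subset\R^{n-1}$ be an instance of Lemma \ref{L:polytope} for this $\eta$. Choose a rational $\tau\in(0,1)$ of polynomial size, so small that
\[
\rho=\frac{2\tau}{1+\tau^2},\qquad w=\frac{2\tau^2}{1+\tau^2}
\]
satisfy $w\le\bar w$ and $\rho^2(4+\|a_i\|^2)\le1$ for all $i$. Note that $\rho^2=2w-w^2$ and $w\le\rho$.

On $[\rho,1/(3\rho)]$ the function $t\mapsto1/t-t\|a_i\|^2$ decreases from at least $4\rho$ to at most $3\rho$, with slope at most $2/\rho^2$ in absolute value. Bisection therefore finds in polynomial time a rational $t_i\ge\rho$ with
\begin{equation}\label{eq:ti}
3t_i\rho\le1-t_i^2\|a_i\|^2\le4t_i\rho .
\end{equation}
Write the points of $\R^n$ as $(y,z)\in\R^{n-1}\times\R$. Let $\C$ be the intersection of the unit balls centered at
\[
(0,\theta+1),\qquad(0,\theta+2w-1),\qquad(-t_ia_i,\theta+w)\ \text{ for all }i .
\]
The first two balls force $\theta\le z\le\theta+2w$. The ball with index $i$ is given by
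\begin{equation}\label{eq:side}
\|y\|^2+(z-\theta-w)^2+2t_ia_i^Ty\le1-t_i^2\|a_i\|^2 .
\end{equation}
Since $w^2\le\rho^2\le t_i\rho$, the points $(0,\theta)$ and $(0,\theta+2w)$ lie in $\C$. Hence $d=\theta$.

Suppose $P\subseteq\ball(0,\eta)$. By \eqref{eq:ti} and \eqref{eq:side}, every $(y,z)\in\C$ has $a_i^Ty\le2\rho$ for all $i$, so $\|y\|^2\le4\eta^2\rho^2\le8\eta^2w$. Thus
\[
V-\theta\le\frac{V^2-\theta^2}{2\theta}\le\frac{(\theta+2w)^2+8\eta^2w-\theta^2}{2\theta}=\frac w\theta\,(2\theta+2w+4\eta^2)=:T .
\]

Suppose instead that $P$ contains a unit vector $y^*$. The point $(\rho y^*,\theta+w)$ lies in the first two balls, because $\rho^2+(1-w)^2=1$. It satisfies \eqref{eq:side}, because $\rho^2+2t_i\rho\le3t_i\rho$. So $V^2\ge(\theta+w)^2+\rho^2=\theta^2+2w(1+\theta)$. Using $\sqrt{1+s}\ge1+s/2-s^2/8$ for $s\ge0$, we get
\[
V-\theta\ge\frac w\theta\,(1+\theta)\Bigl(1-\frac w{\theta^2}\Bigr).
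\]
By \eqref{eq:choice}, every $\epsilon$-solution now has norm greater than $\theta+T$. Comparing the norm of an $\epsilon$-solution with the rational number $\theta+T$ therefore distinguishes the two cases.
\end{proof}

\begin{remark}
In particular, unless $\mathrm{P}=\mathrm{NP}$, the hypothesis $d>R$ of \cite{CGC} cannot be replaced by $d\ge\theta R$, for any $\theta<1$, in a polynomial-time exact inclusion test.
\end{remark}

\section{An Application}

In \cite{CGC}, other convex sets are handled by first approximating them with finitely many balls. For sets defined by strongly convex inequalities, the test of Section \ref{sec:test} applies without such an approximation.

\begin{corollary}\label{C:app}
Let $g_1,\dots,g_m:\R^n\to\R$ be differentiable, with $g_k-\frac{\mu_k}2\|\cdot\|^2$ convex for some $\mu_k>0$. Suppose that $\|\nabla g_k(z)\|\le\mu_kR$ whenever $g_k(z)=0$. Let $\mathcal S=\{x:g_k(x)\le0\text{ for all }k\}$ have more than one point and lie at distance at least $\theta R>0$ from the origin. Then, for $0<\epsilon<1$, an $\epsilon$-solution of $\max_{x\in\mathcal S}\|x\|$ can be found with probability at least $3/4$ using $O(n^4\Lambda^3Q)$ projections onto $\mathcal S$.
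\end{corollary}
\begin{proof}
Let $S_k=\{x:g_k(x)\le0\}$ and $g_k(z)=0$. For $x\in S_k$,
\[
0\ge g_k(x)\ge\nabla g_k(z)^T(x-z)+\frac{\mu_k}2\|x-z\|^2 .
\]
So $S_k$ lies in the ball with center $z-\nabla g_k(z)/\mu_k$ and radius $\|\nabla g_k(z)\|/\mu_k\le R$. This radius is positive, since $S_k$ has more than one point. The ball lies in the tangent half-space of $S_k$ at $z$, and $S_k$ is the intersection of its tangent half-spaces. Hence each $S_k$, and so $\mathcal S$, is $R$-strongly convex. Theorem \ref{T:oracle}(a) applies.
\end{proof}

\begin{remark}
For an ellipsoid $(x-p)^TA(x-p)\le1$ with largest semi-axis $\alpha$ and smallest semi-axis $\beta$, we have $\mu=2/\alpha^2$, and the gradient has norm at most $2/\beta$ on the boundary. So Corollary \ref{C:app} covers any finite intersection of ellipsoids, with $R=\max_k\alpha_k^2/\beta_k$. The number of projections does not depend on $m$.
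\end{remark}

\section{Conclusion and future work}

For a point at distance $\theta R$ from the intersection, with $0<\theta<1$, the smallest constant error achievable in polynomial time is $(1-\theta)/(1+\theta)$, unless $\mathrm{P}=\mathrm{NP}$. Below this error, the cost in the oracle model is determined up to polynomial factors. We leave two questions open: whether a deterministic algorithm attains the same running time, and whether an explicit list of polynomially many balls allows a smaller base in the exponential.

\end{document}
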